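# Optimal Distributed Estimation from Randomized and Privately Informed Self-Confidence Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents pools noisy measurements by French–DeGroot averaging, and each agent picks her self-confidence to minimize the variance of her final estimate. Como, Fagnani and Proskurnikov showed that, with pure strategies and complete information, the strict Nash equilibria are exactly the profiles that produce the best linear unbiased estimate. We extend this theorem to mixed, correlated and Bayesian equilibria. The network and the variances may be random, and an agent needs to know only her own variance and her own centrality up to a common unknown factor. The extension holds whenever self-confidence values fall in $(1-\varepsilon,1)$ with probability $o(\varepsilon^\beta)$, where $\beta=(\sigma_+^2-\sigma_-^2)/(\sigma_+^2+\sigma_-^2)$ and $[\sigma_-^2,\sigma_+^2]$ is the range of the variances. On every network with unequal variances it fails if $o$ is replaced by $O$. We also prove those authors' conjecture that their gradient dynamics converge, and we give a distributed learning rule that requires no knowledge of the parameters.

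**Keywords:** games on graphs, opinion dynamics, correlated equilibrium, incomplete information.

## 1. Introduction

A group can estimate an unknown quantity better than any of its members, provided that it weights their measurements according to their precision. Under the averaging dynamics of French (1956) and DeGroot (1974), the weights are set by the influence network, and the advantage may be lost (Golub and Jackson, 2010). Tian et al. (2022, 2026) study which allocations of influence are good for the group. Banerjee and Compte (2023) study the strategic choice of updating rules when communication is noisy.

The closest work to ours is Como, Fagnani and Proskurnikov (2022), where each agent chooses the weight she puts on her own opinion. Their main theorem identifies both the Pareto frontier and the set of strict Nash equilibria with a segment $\mathcal Z^*$ of optimal profiles. When the variances are distinct, no other pure equilibrium exists. The extended version (Como et al., 2025) adds the convergence of asynchronous best responses. Both papers treat pure equilibria, with the network and all variances known to everybody.

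This paper removes both restrictions. We show that, in any equilibrium, the realized profile almost surely lies in $\mathcal Z^*$ unless some agent ignores her neighbors completely. Such agents either form a ring with equal variances, as they may in pure equilibria, or reduce to a single dictator. Dictatorship is a new phenomenon. It is sustained by the risk that, if the dictator yields, a less accurate and nearly stubborn agent takes over. We determine the exact order of magnitude that this risk must have. Below it, the main theorem of Como et al. (2022) remains true. At it, the theorem fails on every network with unequal variances.

Adding up the players' first-order conditions to prove optimality is an idea from team theory (Radner, 1962) and from the study of correlated equilibria in concave games (Neyman, 1997; Ui, 2008). Those theorems do not apply here, since the costs are neither convex nor continuous. We replace convexity by multipliers that each agent can compute from her own information. Our treatment of several stubborn agents is in the spirit of no-trade arguments (Milgrom and Stokey, 1982). Heavy-tailed mixing is known to create additional equilibria in Bertrand games (Baye and Morgan, 1999).

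Section 2 sets up the game, Section 3 states the results on equilibria, and Section 4 proves them. Section 5 treats two questions on dynamics raised by Como et al. (2022).

## 2. Problem setup

### 2.1 Notation and graph-theoretic notions

The set of agents is $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. We write $\mathbf 1$ for the all-ones vector and $[x]$ for the diagonal matrix with diagonal $x$.

The graph $\mathcal G_P$ of a row-stochastic matrix $P$ has a link $(i,j)$ when $P_{ij}>0$. For $\mathcal S\subseteq\mathcal V$, the graph $\mathcal G_P[\mathcal S]$ has node set $\mathcal S$. It has a link $(i,j)$, $i\ne j$, when some path of $\mathcal G_P$ leads from $i$ to $j$ with no intermediate node in $\mathcal S$. It is strongly connected whenever $\mathcal G_P$ is. A *directed ring* is a strongly connected graph in which every node has out-degree one.

### 2.2 Opinion dynamics and social power

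Let $P$ be irreducible and aperiodic, with invariant distribution $\pi>0$, called the *centrality vector*. Given self-confidence values $z\in[0,1]^n$, opinions follow
$$x(t+1)=\big([z]+(I-[z])P\big)x(t).$$
The agents in $\mathcal S=\mathcal S(z)=\{i:z_i=1\}$ are *stubborn*. For the other agents put $y_i=1/(1-z_i)\ge1$.

**Proposition 1** (Como et al., 2025, Lemma 1 and Remark 3). *The opinions converge to $H(z)x(0)$, where $H(z)$ is the following stochastic matrix.*

1. *If $\mathcal S=\emptyset$, then $H_{ij}=p_j:=\pi_jy_j/\gamma$, where $\gamma=\sum_k\pi_ky_k$.*
2. *If $\mathcal S\neq\emptyset$, then $H_{ij}$ is the probability that the Markov chain $P$ started at $i$ first visits $\mathcal S$ at $j$, time zero included. In particular, $H$ depends on $z$ only through $\mathcal S$.*

### 2.3 Wisdom, information and the estimation problem

The initial opinions are $x_i(0)=\theta+\xi_i$, where the errors are centered and uncorrelated, with variances $\sigma_i^2$. The cost of agent $i$ is the variance of her final opinion,
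$$v_i(z)=\sum_jH_{ij}(z)^2\sigma_j^2 .$$
When $\mathcal S=\emptyset$, all agents have the same cost $V=\sum_j\sigma_j^2p_j^2$.

Let $V_*=(\sum_j\sigma_j^{-2})^{-1}$ and $\mu_j=V_*\sigma_j^{-2}$. Every probability vector $h$ satisfies
$$\sum_j\sigma_j^2h_j^2=V_*+\sum_j\sigma_j^2(h_j-\mu_j)^2. \tag{1}$$
If $\mathcal S\ne\emptyset$, every row of $H$ has a zero entry. Hence, for each $i$, we have $v_i(z)\ge V_*$, with equality exactly on
$$\mathcal Z^*=\{\mathbf 1-\alpha[\pi]\sigma^2:\ 0<\alpha\le\alpha_*\},\qquad \alpha_*=1/\max_i\pi_i\sigma_i^2 .$$

Now let $(P,\sigma^2)$ be random, so that $\mathcal Z^*$ is random too. The information of agent $i$ is a $\sigma$-field $\mathcal F_i$ of the underlying probability space. A *strategy* for her is an $\mathcal F_i$-measurable random variable $z_i\in[0,1]$, and she minimizes $\mathbb E\,v_i(z)$. Strategies are chosen before the measurements are taken: the assumptions on $\xi$ hold conditionally on $(P,\sigma^2)$ and on all the agents' information.

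The prior and the $\sigma$-fields are arbitrary, subject to two standing assumptions.

**Assumption 1.** There are positive constants $\sigma_-,\sigma_+,\eta$ such that $\sigma_-^2\le\sigma_i^2\le\sigma_+^2$ for all $i$, and every nonzero entry of $P$ is at least $\eta$.

**Assumption 2.** Each $\sigma_i^2$ is $\mathcal F_i$-measurable. There is a positive random variable $\lambda$ such that each $d_i=\lambda\pi_i$ is $\mathcal F_i$-measurable and at most $1$.

Nobody needs to know $\lambda$. For example, if $P$ is the simple random walk on an unknown undirected graph, take $d_i=\deg(i)/n$. Then an agent needs to know only her own variance and her number of neighbors.

**Remark 1.** Under Assumption 2, the strategies $z_i=1-d_i\sigma_i^2/\sigma_+^2$ give $z\in\mathcal Z^*$. Conversely, suppose that the agents know their own variances and that some strategy profile lies in $\mathcal Z^*$ almost surely. Then $d_i=\sigma_-^2(1-z_i)/\sigma_i^2$ has the required properties. So the second part of the assumption says only that the optimum is attainable.

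**Definition 1.** A strategy profile $z$ is:

- an *equilibrium* if $\mathbb E\,v_i(\tilde z_i,z_{-i})\ge\mathbb E\,v_i(z)$ for every agent $i$ and every strategy $\tilde z_i$;
- a *strict equilibrium* if this inequality is strict whenever $\mathbb P(\tilde z_i\ne z_i)>0$;
- *Pareto optimal* if no strategy profile lowers one expected cost without raising another.

We denote these three sets by $\mathcal N$, $\mathcal N^*$ and $\mathcal P$. We write $\mathcal O$ for the set of strategy profiles with $z\in\mathcal Z^*$ almost surely.

When $(P,\sigma^2)$ is deterministic, both assumptions hold automatically. Trivial $\sigma$-fields then give the pure Nash equilibria. The choice $\mathcal F_i=\sigma(z_i)$ gives the correlated equilibria (Aumann, 1974), and those with independent $z_i$ are the mixed Nash equilibria. For random $(P,\sigma^2)$, the definition covers Bayes–Nash equilibria and, by adding recommendations to the $\mathcal F_i$, Bayes correlated equilibria (Bergemann and Morris, 2016).

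## 3. Main results

Put
$$\beta=\frac{\sigma_+^2-\sigma_-^2}{\sigma_+^2+\sigma_-^2}\in[0,1).$$
Call a strategy profile *tame* if, for every $i$,
$$\mathbb P\big(\mathcal S(z)\ne\emptyset,\ 1-\varepsilon<z_i<1\big)=o(\varepsilon^\beta)\qquad\text{as }\varepsilon\downarrow0. \tag{2}$$
Let $\mathcal T$ be the set of tame profiles. Condition (2) does not restrict the probability of being stubborn. It holds whenever the law of each $z_i$ consists of finitely many atoms and a bounded density. If $\beta=0$, it always holds.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathcal P=\mathcal N^*\cap\mathcal T=\mathcal O\ne\emptyset .$$
*If the variances are almost surely pairwise distinct, then also $\mathcal N\cap\mathcal T=\mathcal O$.*

Deterministic profiles are tame, so Theorem 1 and Corollary 1 of Como et al. (2022) are the special case with no randomness.

The second result describes the remaining equilibria. Call $\mathcal S$ a *balanced ring* if $|\mathcal S|\ge2$, the graph $\mathcal G_P[\mathcal S]$ is a directed ring, and all agents in $\mathcal S$ have the same variance.

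**Theorem 2.** *Under Assumptions 1 and 2, in every equilibrium one of the following occurs almost surely:*

- *(i) $z\in\mathcal Z^*$;*
- *(ii) $\mathcal S(z)$ is a balanced ring;*
- *(iii) $|\mathcal S(z)|=1$.*

*A tame profile is an equilibrium if and only if, almost surely, (i) or (ii) occurs and $\mathbb E[v_i(z)\mid\mathcal F_i]\le\sigma_i^2$ for all $i$.*

Condition (2) cannot be relaxed from $o$ to $O$.

**Proposition 2.** *Let $(P,\sigma^2)$ be deterministic, with $\sigma_-^2=\min_i\sigma_i^2<\max_i\sigma_i^2=\sigma_+^2$. The following equilibria exist, and in both the probabilities in (2) are $O(\varepsilon^\beta)$:*

1. *a mixed Nash equilibrium in which an agent of least variance is almost surely the only stubborn agent;*
2. *for each $\delta\in(0,1)$, a strict correlated equilibrium in which this happens with probability $1-\delta$.*

Together, these results determine the possible outcomes without any tail condition.

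**Corollary 1.** *Let $(P,\sigma^2)$ be deterministic, with pairwise distinct variances.*

1. *Every mixed Nash equilibrium either is a pure profile in $\mathcal Z^*$, or almost surely has the agent of least variance as its only stubborn agent. Both kinds exist.*
2. *In a correlated equilibrium all agents have the same expected cost. The possible values of this cost form the interval $[V_*,\min_i\sigma_i^2]$.*

*Proof.* Balanced rings are impossible here. Consider a mixed equilibrium with $\mathbb P(\mathcal S=\emptyset)>0$. Conditionally on this product event, the $z_i$ are independent, and $z\in\mathcal Z^*$ by Theorem 2. On $\mathcal Z^*$ each coordinate determines the others, so they are all conditionally constant. Thus each $z_i$ takes at most two values. The profile is therefore tame, and Theorem 1 shows that it is a pure profile in $\mathcal Z^*$.

If $\mathbb P(\mathcal S=\emptyset)=0$, independence implies that some agent $k$ is almost surely stubborn. By Theorem 2 she is the only one, so everybody has cost $\sigma_k^2$. Agent $j$ can secure $\sigma_j^2$ by being stubborn, hence $\sigma_k^2\le\sigma_j^2$. Existence follows from Theorem 1 and Proposition 2.

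In a correlated equilibrium, both (i) and (iii) give all agents the same cost. Its mean is at least $V_*$ and, as above, at most $\min_i\sigma_i^2$. Both endpoints are attained, and correlated equilibrium distributions form a convex set. ∎

**Remark 2.** Theorem 1 does not extend to coarse correlated equilibria, where only constant deviations are allowed. Take $n=2$, unit variances and $P_{ij}=1/2$. Let $y$ equal $(3,2)$ or $(3000,2000)$ with equal probabilities. The cost is $0.52>V_*=0.5$. Any constant $y_i\in[1,\infty]$ differs from the opponent's value by a factor above $31$ in one of the two draws, so its expected cost exceeds $0.7$.

### 3.1 Numerical example

The four-agent example of Como et al. (2022) has
$$\pi\approx(0.2507,0.1783,0.3064,0.2646),\qquad \sigma=(0.32,0.35,0.38,0.29).$$
Here $\beta\approx0.264$, and every tame correlated equilibrium has cost $V_*\approx0.0272$. The construction in the proof of Proposition 2, with $x_0=13$, gives the mixed Nash equilibrium
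$$z\approx\big(0.822,\ 0.849,\ 1-0.0236\,U^{1/\beta},\ 1\big),\qquad U\text{ uniform on }(0,1).$$
Its cost is $0.0841$, more than three times the optimum.

## 4. Proofs

### 4.1 Unilateral deviations and their properties

All costs lie in $[0,\sigma_+^2]$.

**Lemma 1.** *Let $z$ be an equilibrium, $\tilde z_i$ a strategy, and $f_i\geq0$ a bounded $\mathcal F_i$-measurable random variable. Then*
$$\mathbb E\big[f_i\,\big(v_i(\tilde z_i,z_{-i})-v_i(z)\big)\big]\ge0 .$$

*Proof.* Agent $i$ may play $\tilde z_i$ on any event of $\mathcal F_i$ and $z_i$ elsewhere. So the conditional expectation of the cost difference given $\mathcal F_i$ is nonnegative. Multiply by $f_i$ and take expectations. ∎

When $\mathcal S=\emptyset$, put $s_i=\sigma_i^2p_i$. Since $\partial p_j/\partial\log y_i=p_i(\delta_{ij}-p_j)$, we have
$$V=\sum_jp_js_j,\qquad \frac{\partial V}{\partial\log y_i}=2p_i(s_i-V). \tag{3}$$
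Moreover, $z\in\mathcal Z^*$ exactly when all the $s_i$ are equal.

**Lemma 2.** *In every equilibrium, $z\in\mathcal Z^*$ almost surely on $\{\mathcal S=\emptyset\}$.*

*Proof.* For $\varepsilon>0$, apply Lemma 1 with
$$\tilde z_i=1-e^{-\varepsilon}(1-z_i),\qquad f_i=\frac{1-z_i}{1-z_i+d_i\sigma_i^2}.$$
This deviation preserves $\mathcal S$, so it has no effect when $\mathcal S\ne\emptyset$. When $\mathcal S=\emptyset$, it adds $\varepsilon$ to $\log y_i$. The derivative in (3) is bounded by $2\sigma_+^2$ in absolute value. Divide by $\varepsilon$, let $\varepsilon\downarrow0$ using dominated convergence, and sum over $i$. This gives
$$\mathbb E\Big[\mathbb 1_{\{\mathcal S=\emptyset\}}\sum_if_i\,p_i(s_i-V)\Big]\ge0. \tag{4}$$
On $\{\mathcal S=\emptyset\}$ we have $f_i=1/(1+\lambda\gamma s_i)$. At each sample point, this is the same strictly decreasing function of $s_i$ for all $i$. Therefore
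$$\sum_if_i\,p_i(s_i-V)=\frac12\sum_{i,j}p_ip_j(f_i-f_j)(s_i-s_j)\le0,$$
with equality only if $z\in\mathcal Z^*$. Comparing with (4) proves the claim. ∎

Suppose next that $|\mathcal S|\ge2$ and $i\in\mathcal S$. Let $Q_{ij}$ be the probability that the chain $P$ started at $i$ first visits $\mathcal S\setminus\{i\}$ at $j$. The matrix $Q$ is stochastic and its graph is $\mathcal G_P[\mathcal S]$. Its nonzero entries are at least $\eta^n$, because each link is realized by a path of length less than $n$. By Proposition 1, if agent $i$ switches to any value below $1$, her cost falls by
$$\Delta_i=\sigma_i^2-\sum_jQ_{ij}^2\sigma_j^2 .$$
Individual gains $\Delta_i$ may be negative. The next lemma supplies weights, each depending only on the agent's own variance, for which the total gain is nonnegative.

**Lemma 3.** *There is $L>0$, depending only on $n,\eta,\sigma_-$, such that whenever $|\mathcal S|\ge2$,*
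$$\sum_{i\in\mathcal S}e^{L\sigma_i^2}\Delta_i\ge0, \tag{5}$$
*with equality if and only if $\mathcal S$ is a balanced ring. In that case every $\Delta_i$ is zero.*

*Proof.* Let $\psi(x)=x+ne^x$, and let $K$ be the $n$-th iterate of $\psi$ at $0$. Choose $L>K/(\eta^n\sigma_-^2)$.

First suppose that $\mathcal G_P[\mathcal S]$ is a directed ring. If $j$ is the successor of $i$, then $\Delta_i=\sigma_i^2-\sigma_j^2$. Strict convexity of the exponential gives
$$Le^{L\sigma_i^2}\Delta_i\ge e^{L\sigma_i^2}-e^{L\sigma_j^2},$$
with equality exactly when $\sigma_i^2=\sigma_j^2$. The right-hand sides sum to zero around the ring, which proves the claims in this case.

Now suppose that $\mathcal G_P[\mathcal S]$ is not a directed ring, and assume for contradiction that the sum in (5) is at most $0$. Put
$$m=\max_{i\in\mathcal S}\sigma_i^2,\qquad a_i=L(m-\sigma_i^2)\ge0,\qquad T_i=Le^{-a_i}\Delta_i .$$
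Then $\sum_iT_i\le0$. Since $\Delta_i\ge\sigma_i^2-m$, each $T_i\ge-a_ie^{-a_i}\ge-1$. Hence each $T_i\le n$, that is,
$$a_i+L\Delta_i\le\psi(a_i). \tag{6}$$
If $i$ has a single out-neighbor $j$, then $L\Delta_i=a_j-a_i$, so (6) gives $a_j\le\psi(a_i)$.

Start at a node with $a_i=0$, and follow the outgoing link for as long as it is unique. Within $n-1$ steps we reach a node $k$ with at least two out-neighbors. Otherwise we would find a cycle with no exit, which by strong connectivity would be the whole graph. Since $\psi$ is increasing and $\psi(x)\geq x$, we obtain $\psi(a_k)\le K$.

At this node, $\sum_jQ_{kj}^2\le\max_jQ_{kj}\le1-\eta^n$. Thus $\Delta_k\ge\sigma_k^2-(1-\eta^n)m$, and
$$a_k+L\Delta_k\ge L\eta^nm>K .$$
This contradicts (6). ∎

### 4.2 The structure of equilibria

For a constant $y\ge1$, let $z_i^{(y)}$ be the strategy that equals $1-1/y$ on $\{z_i=1\}$ and equals $z_i$ elsewhere.

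**Lemma 4.** *In every equilibrium, $\mathcal S$ is almost surely a balanced ring on $\{|\mathcal S|\ge2\}$.*

*Proof.* Apply Lemma 1 to $z_i^{(y)}$ with $f_i=e^{L\sigma_i^2}$. The change in cost is $0$ if $i\notin\mathcal S$. It is $-\Delta_i$ if $i\in\mathcal S$ and $|\mathcal S|\ge2$. If $\mathcal S=\{i\}$, it tends to $0$ as $y\to\infty$, because the new social power $p_i$ tends to $1$. Dominated convergence and summation over $i$ give
$$\mathbb E\Big[\mathbb 1_{\{|\mathcal S|\ge2\}}\sum_{i\in\mathcal S}e^{L\sigma_i^2}\Delta_i\Big]\le0 .$$
The claim follows from Lemma 3. ∎

**Lemma 5.** *In a tame equilibrium, $\mathbb P(|\mathcal S|=1)=0$.*

*Proof.* Suppose that $D=\{\mathcal S=\{i\}\}$ has positive probability. By Lemmas 3 and 4, the deviation $z_i^{(y)}$ almost surely leaves the cost of $i$ unchanged outside $D$. On $D$, put
$$R=\frac1{\pi_i}\sum_{j\ne i}\pi_jy_j>0,\qquad q=\frac{R}{R+y}.$$
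After the deviation, $q$ is the total social power of the other agents. The new cost is therefore at most $\sigma_i^2(1-q)^2+\sigma_+^2q^2$, and the change in cost is at most
$$\sigma_+^2q^2-\sigma_-^2q(2-q)=(\sigma_+^2+\sigma_-^2)\big(\beta q-q(1-q)\big). \tag{7}$$

Let $F(y)=\mathbb E[\mathbb 1_Dq]$. Since $|\partial q/\partial y|\le1$, we may differentiate under the expectation to get $yF'(y)=-\mathbb E[\mathbb 1_Dq(1-q)]$. The equilibrium condition and (7) then give $\beta F+yF'\ge0$. Consequently,
$$y^\beta F(y)\ge F(1)>0\qquad\text{for all }y\ge1. \tag{8}$$

Some agent has centrality at least $1/n$, and a path of length less than $n$ leads from her to $i$. Hence $\pi_i\ge\eta^n/n$, and $R\le n\eta^{-n}\max_{j\ne i}y_j$. By (2), the function $G(x)=x^\beta\,\mathbb P(D,\ R>x)$ is bounded on $(0,\infty)$ and tends to $0$ at infinity. Writing $q=\int_0^{R/y}(1+t)^{-2}dt$, we find
$$y^\beta F(y)=\int_0^\infty\frac{G(yt)}{t^\beta(1+t)^2}\,dt .$$
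Since $\beta<1$, dominated convergence shows that this tends to $0$ as $y\to\infty$. This contradicts (8). ∎

**Proof of Theorem 2.** Lemmas 2 and 4 give the three alternatives, and Lemma 5 excludes (iii) for tame equilibria. Lemma 1 with $\tilde z_i=1$ gives $\mathbb E[v_i(z)\mid\mathcal F_i]\le\sigma_i^2$.

Conversely, assume the stated conditions, and let $\tilde z_i$ be any strategy. On the event $\{\tilde z_i=1\}\in\mathcal F_i$, the new cost is $\sigma_i^2$, so the expected change over this event is nonnegative. On $\{\tilde z_i<1\}$ the change is nonnegative pointwise. Indeed, in case (i) the cost was already minimal. In case (ii) it is unchanged, by Proposition 1 if $i\notin\mathcal S$ and by Lemma 3 if $i\in\mathcal S$. ∎

**Proof of Theorem 1.** By Remark 1, $\mathcal O\ne\emptyset$. For each $i$ we have $\mathbb E\,v_i(z)\ge\mathbb E\,V_*$, with equality exactly on $\mathcal O$. Hence $\mathcal P=\mathcal O$.

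Distinct points of $\mathcal Z^*$ differ in every coordinate. So a unilateral deviation from a profile in $\mathcal O$ raises the deviator's cost wherever it changes her action. Profiles in $\mathcal O$ have no stubborn agents and are thus tame. This proves $\mathcal O\subseteq\mathcal N^*\cap\mathcal T$.

Finally, let $z$ be a tame equilibrium outside $\mathcal O$. By Theorem 2, a balanced ring occurs with positive probability, which is impossible if the variances are almost surely distinct. In general, choose $i$ with $\mathbb P(z_i=1)>0$. On this event $\mathcal S$ is almost surely a balanced ring, so the deviation $z_i^{(1)}$ leaves her cost unchanged. Thus $z$ is not strict. ∎

**Proof of Proposition 2.** Relabel the agents so that $\sigma_1^2=\sigma_-^2$ and $\sigma_n^2=\sigma_+^2$. Describe non-stubborn actions by the weights $w_j=\pi_jy_j$. Every value $w_j\ge1$ is feasible. Put
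$$c=\sum_{1<j<n}\frac{\sigma_+^2}{\sigma_j^2},\qquad\text{and fix}\qquad x_0>\max\Big\{1,\ \frac{2c\,\sigma_+^2}{\sigma_+^2-\sigma_-^2}\Big\}.$$
Let $X$ satisfy $\mathbb P(X>x)=(x_0/x)^\beta$ for $x\ge x_0$, and consider the profile
$$z_1=1,\qquad w_j=\sigma_+^2/\sigma_j^2\quad(1<j<n),\qquad w_n=X. \tag{9}$$
Only agent $n$ randomizes, and $\mathbb P(z_n>1-\varepsilon)=(x_0\varepsilon/\pi_n)^\beta$ for small $\varepsilon$. Everybody has cost $\sigma_-^2$. An agent $j\neq1$ can obtain only $\sigma_-^2$ or $\sigma_j^2$, so she cannot gain.

Suppose that agent 1 switches to a finite weight $w>0$. Put $q(x)=x/(x+w)$ and
$$B=\sigma_-^2(1-q(X))^2+\sigma_+^2q(X)^2\le\sigma_+^2 .$$
Her new cost is at least
$$B\Big(\frac{w+X}{w+X+c}\Big)^2\ge B-\frac{2c\,\sigma_+^2}{w+x_0}.$$
The difference $B-\sigma_-^2$ equals the expression (7) at $q=q(X)$. Moreover,
$$x^{-\beta-1}\big(\beta q-q(1-q)\big)=-\frac{d}{dx}\big(x^{-\beta}q(x)\big).$$
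Integrating against the density $\beta x_0^\beta x^{-\beta-1}$ gives $\mathbb EB-\sigma_-^2=(\sigma_+^2-\sigma_-^2)\,x_0/(w+x_0)$. The deviation therefore raises her expected cost by at least
$$\frac{(\sigma_+^2-\sigma_-^2)x_0-2c\,\sigma_+^2}{w+x_0}>0. \tag{10}$$
This proves part 1.

For part 2, a mediator chooses among three profiles, independently of $X$, and tells each agent only her own action. The choices are:

- the profile (9), with probability $1-\delta$;
- the profile with $w_j=\sigma_+^2/\sigma_j^2$ for all $j$, with probability $\delta/2$;
- the profile with $w_j=X\sigma_+^2/\sigma_j^2$ for all $j$, with probability $\delta/2$.

The last two lie in $\mathcal Z^*$, where every unilateral change strictly raises the cost. Agent 1 knows when (9) has been chosen, and by (10) she then loses by deviating.

An agent $j\ne1$ never gains under (9). The law of her recommendation under (9) is also its law under one of the two optimal profiles. So any deviation that changes her action with positive probability does so with positive probability in $\mathcal Z^*$, and strictly raises her expected cost. The equilibrium is thus strict. Stubborn agents occur only under (9), so the tail bound follows from part 1. ∎

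## 5. Myopic self-confidence adaptation dynamics

In this section $(P,\sigma^2)$ is deterministic. For $\kappa\in\mathbb R$, consider
$$\dot z_i=-z_i(1-z_i)^\kappa\,\frac{\partial v_i}{\partial z_i}(z),\qquad i\in\mathcal V. \tag{11}$$
Como et al. (2022) introduced the case $\kappa=0$ and conjectured that solutions starting in $(0,1)^n$ converge to a point of $\mathcal Z^*$. We prove this and identify the point. Let
$$\varphi(u)=\int_{1/2}^u\frac{r^{1-\kappa}}{1-r}\,dr,\qquad 0<u<1 .$$

**Theorem 3.** *Every solution of (11) with $z(0)\in(0,1)^n$ exists for all $t\ge0$ and converges exponentially to $\mathbf 1-\alpha[\pi]\sigma^2$. Here $\alpha$ is the unique solution in $(0,\alpha_*)$ of*
$$\sum_i\varphi(\alpha\pi_i\sigma_i^2)=\sum_i\varphi(1-z_i(0)). \tag{12}$$

*Proof.* The function $\varphi$ is strictly increasing and tends to $+\infty$ at $1$. The left side of (12) is thus continuous and strictly increasing, is smaller than the right side for small $\alpha$, and diverges at $\alpha_*$. So (12) has a unique solution.

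Put $u_i=1-z_i$. By (3),
$$\dot u_i=2z_iu_i^{\kappa-1}p_i(s_i-V),\qquad \frac{d}{dt}\sum_i\varphi(u_i)=2\sum_ip_i(s_i-V)=0 .$$
We have $u_i/(\pi_i\sigma_i^2)=1/(\gamma s_i)$. An index that minimizes this ratio maximizes $s_i$, so it has $s_i\ge V$ and $\dot u_i\ge0$. The minimum of the ratios is therefore nondecreasing, and all $u_i$ stay away from $0$. Conservation of $\sum_i\varphi(u_i)$ then keeps them away from $1$. Thus the solution remains in a compact subset of $(0,1)^n$ and exists for all time.

On this compact set there is $c>0$ such that
$$\dot V=-4\sum_iz_iu_i^{\kappa-2}p_i^2(s_i-V)^2\le-c\sum_i\frac{(s_i-V)^2}{\sigma_i^2}=-c\,\frac{V}{V_*}(V-V_*).$$
Hence $V\to V_*$ exponentially. By (1), $p\to\mu$ and $s_i\to V_*$ exponentially.

By conservation and (12), the ratios $u_i/(\alpha\pi_i\sigma_i^2)=1/(\alpha\gamma s_i)$ cannot be all above $1$ or all below $1$. So $1/(\alpha\gamma)$ lies between $\min_js_j$ and $\max_js_j$, and every ratio tends to $1$ exponentially. ∎

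For $\kappa=0$ the conserved quantity is $\sum_i(z_i-\log z_i)$, and for $\kappa=2$ it is $\prod_i(1-z_i)/z_i$. We allow general $\kappa$ because the simulations of Como et al. (2022) appear to correspond to $\kappa=2$, that is, to differentiation with respect to $y_i$. In their Case 3, equation (12) gives the reported value $\alpha\approx8.7$ for $\kappa=2$, and $\alpha\approx22$ for $\kappa=0$.

Running (11) requires knowledge of $\pi$ and $\sigma^2$, and those authors asked for a distributed algorithm. If the group discusses a sequence of questions, each agent can learn from her own initial and final opinions alone.

In round $k$, agent $i$ measures $m_i(k)=\theta_k+\xi_i(k)$. The sequence $\theta_k$ is deterministic, bounded and never revealed. The vectors $\xi(k)$ are i.i.d. and centered, with covariance $[\sigma^2]$ and finite fourth moments. Averaging with $z_i(k)=1-1/y_i(k)$ produces the consensus $\bar m(k)=\sum_jp_j(k)m_j(k)$. Agent $i$ then sets
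$$y_i(k+1)=\max\big\{1,\ y_i(k)-\rho_k\,\big(m_i(k)-\bar m(k)\big)\,\bar m(k)\big\}, \tag{13}$$
where the deterministic steps $\rho_k>0$ satisfy $\sum_k\rho_k=\infty$ and $\sum_k\rho_k^2<\infty$.

**Theorem 4.** *For every $z(0)\in[0,1)^n$, the sequence $z(k)$ converges almost surely to a point of $\mathcal Z^*$.*

*Proof.* Conditionally on the past, $(m_i-\bar m)\bar m$ has mean $s_i-V$, whatever the value of $\theta_k$. Its conditional second moment is bounded by a constant $M$.

Let $y^*$ correspond to a point of $\mathcal Z^*$, so that $\pi_iy_i^*=\gamma^*\mu_i$ for some $\gamma^*>0$. Put $J_k=\sum_i\pi_i(y_i(k)-y_i^*)^2$. Since $\sum_ip_is_i=V$ and $\sum_i\mu_is_i=V_*$,
$$\sum_i\pi_i(y_i-y_i^*)(s_i-V)=\gamma^*(V-V_*).$$
Truncation at $1$ does not increase the distance to $y_i^*\geq1$. Hence
$$\mathbb E[J_{k+1}\mid\text{past}]\le J_k-2\gamma^*\rho_k\big(V(k)-V_*\big)+M\rho_k^2 .$$

The rest is the standard quasi-Fejér argument. The theorem of Robbins and Siegmund (1971) states that if nonnegative adapted sequences satisfy $\mathbb E[J_{k+1}\mid\text{past}]\le J_k-b_k+c_k$ with $\sum_kc_k<\infty$, then almost surely $J_k$ converges and $\sum_kb_k<\infty$. Apply it to a countable dense set of optimal points $y^*$. By the triangle inequality for $\sqrt{J_k}$, almost surely $J_k$ converges for every optimal $y^*$.

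In particular $y(k)$ is bounded, and $\sum_k\rho_k=\infty$ forces $\liminf_kV(k)=V_*$. So a subsequence of $y(k)$ converges to an optimal point. Taking that point as $y^*$ gives $J_k\to0$. ∎

## 6. Future works

The lower bound on the nonzero influence weights is used in Lemmas 3 and 5, and we have not determined how far it can be relaxed. A second question concerns agents who know their centralities only approximately. The optimum is then generally unattainable, and equilibria should be compared with the best strategy profile that the available information permits.
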